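# Discovering predictive biomarkers without modeling the prognostic effects or the link function

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized regressions for subgroup analysis separate predictive from prognostic biomarkers by specifying a link function and a model for the prognostic effects. We show that neither is needed in a randomized trial with a continuous or independently censored response. Suppose that, on some unknown increasing scale, treatment shifts the response by an $s$-sparse linear function of $d$ biomarkers. The control distribution may depend on all the biomarkers, with no sparsity or smoothness. Under boundedness conditions, a polynomial-time algorithm recovers the predictive effects from $n$ patients, up to a positive factor, with error of order $\sqrt{\{s\log(dn)+\log^3 n\}/n}$. In high dimensions this is the minimax rate of an analyst who knows the scale and the entire control distribution. For a response with $N$ ordered thresholds there is an additional error of order $1/N$, which is unavoidable. For a binary response, even a known logistic link does not make quantitative interactions testable. The proof combines a monotonicity inequality, a commutation identity, and an entropy bound for random walks on a growing graph.

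## 1 Introduction

Subgroup analysis asks which patients gain most from a treatment. A *prognostic* biomarker is associated with the course of the disease under control, while a *predictive* biomarker changes the effect of treatment. Ma et al. (2019) search for predictive biomarkers by fitting

$$\operatorname{link}(y)\sim \tau t+\beta'x+t\,\gamma'x$$

in Gaussian, logistic and Cox models. Their penalty admits a predictive effect $\gamma_j$ only together with its prognostic effect $\beta_j$. They study the limit law in the Gaussian model with fixed dimension, and leave growing dimension and the other responses open.

A more basic difficulty is that the fitted $\gamma$ depends on the rest of the model being right. Suppose that $\log Y=x_1+T+\varepsilon$, so that treatment multiplies every response by the same factor. The mean treatment contrast is proportional to $e^{x_1}$, and a linear model for $Y$ reports $x_1$ as predictive. The hierarchy gives no protection, because $x_1$ is prognostic. In logistic and Cox models, omitted prognostic terms distort treatment coefficients even under randomization and a correct link (Gail et al., 1984). With thousands of genes, a correct prognostic model is hard to justify.

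Existing theory removes some of these requirements. When the link is known and the whole regression is sparse, the Lasso attains the usual rates (van de Geer, 2008; Huang et al., 2013). When the target is a mean difference on a known scale, randomization makes the prognostic model unnecessary (Tian et al., 2014). Later work on mean differences includes Nie and Wager (2021), Liang and Yu (2022), Bargagli-Stoffi and Melikechi (2026), and Nakamura and Emoto (2026). Gao and Hastie (2021) treat known nonlinear links, including the Cox model. Their parametric rate requires nuisance functions, including the prognostic one, to be estimated at rate $n^{-1/4}$.

Unknown links are the subject of transformation models (Han, 1987; Horowitz, 1996). The closest models to ours are of two kinds. Chiappori et al. (2015) let the errors depend on some covariates, but work in fixed dimension with smooth conditional distributions. Abrevaya (1999) and Botosaru and Muris (2017) allow arbitrary individual effects, but observe each individual at least twice. In a genomic trial each patient is seen in one arm, and no two patients have similar covariates.

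In this paper, we leave both the link and the conditional control distribution unspecified. We know of no earlier convergence rate for this model, even in fixed dimension. We prove that the direction of the predictive effects can be found in polynomial time, with a squared error that exceeds the usual sparse rate by at most a multiple of $(\log^3 n)/n$. We also show how this fails for categorical responses.

Section 2 gives the model, the algorithm and two deterministic lemmas. Section 3 proves the upper and lower bounds. Section 4 treats biomarker selection, subgroups and binary responses, and Section 5 discusses what remains open.

## 2 Methodology

### 2.1 Notation

Let $X\in\mathbb R^p$ consist of the constant $1$ and $d$ biomarkers, where $p=d+1\ge3$. The treatment $T\in\{0,1\}$ is a fair coin independent of $X$. The vector $\theta=(\tau,\gamma')'$ collects the treatment effect and the predictive effects. We observe $n\ge3$ independent, identically distributed patients.

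We write $\|\cdot\|$ for the Euclidean norm, and call a vector $s$-sparse if it has at most $s$ nonzero entries. We fix $\kappa\in(0,1/10]$. The letter $C$ denotes constants that depend only on $\kappa$ and may change from line to line.

### 2.2 Shift models on an unknown scale

The model is

$$P(Y\le y\mid X,T)=F\{H(y)-T\theta'X\mid X\}. \tag{2.1}$$

Here $H$ is an unknown, continuous, strictly increasing function, and $F(\cdot\mid x)$ is an unknown continuous distribution function for each $x$. All prognostic effects are contained in $F$, which need only be measurable in $x$.

The analyst chooses a window $[y_-,y_+]$ of response values. Since (2.1) is preserved by affine changes of scale, we normalize $H(y_-)=0$ and $H(y_+)=1$. We assume the following.

- **(C1)** $\theta$ is $s$-sparse, $\|X\|_\infty\le1$, and the eigenvalues of $E(XX')$ lie in $[\kappa,1/\kappa]$.
- **(C2)** $|\theta'X|\le1/8$ almost surely.
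- **(C3)** On $[-1/4,5/4]$, each $F(\cdot\mid x)$ has a density with values in $[\kappa,1/\kappa]$.

Condition (C2) says that the window is at least eight times as long as the largest treatment shift. For example, suppose that $H(Y)=g(X)+T\theta'X+\varepsilon$ before normalization, with independent Gaussian, logistic or extreme-value errors. If $g$ and $\theta'X$ are bounded, then (C2) and (C3) hold, for some $\kappa$, on every sufficiently long window. This covers Gaussian regression on an unknown scale, proportional odds models, and the Cox model. In the last case $H$ is the log cumulative baseline hazard, and $\theta'x$ is minus the log hazard ratio.

The scale has no natural unit, so the target is the direction of $\theta$. For an estimate $a$ with $\|a\|\le1$ we use the loss

$$\ell(a,\theta)=\big\|\,\theta-\|\theta\|\,a\,\big\|.$$

The direction determines which biomarkers are predictive, their relative effects, and which patients benefit.

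The algorithm sees the response through thresholds $y_-=y_0<y_1<\dots<y_N=y_+$, where $N\le n$. Put $h_k^*=H(y_k)$ and $w=1/(\kappa N)$.

- **(C4)** $h_k^*-h_{k-1}^*\le w$ for every $k$.
- **(C5)** Each patient supplies scores $\xi_1,\dots,\xi_N\in[0,1/\kappa]$ such that, for a known $b\ge0$,
$$\big|E(\xi_k\mid X,T)-F(h_k^*-T\theta'X\mid X)\big|\le b .$$

The three types of response enter as follows.

1. **Continuous response.** The thresholds are order statistics of a pilot sample, $\xi_k=1\{Y\le y_k\}$, and $b=0$.
2. **Ordered categorical response.** The variable $Y$ is latent, and only the indicators $\xi_k=1\{Y\le y_k\}$ are observed. Again $b=0$.
3. **Time-to-event response.** The indicators are weighted by inverse probabilities of remaining uncensored, and $b$ accounts for estimating these probabilities.

Theorem 2 verifies (C4) and (C5) in the first and third cases.

### 2.3 Sequential optimization algorithm

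With the convention $h_0=0$, the candidate scales form the polytope

$$\mathcal H=\{h\in\mathbb R^N: h_N=1,\ 0\le h_k-h_{k-1}\le w\text{ for all }k\}.$$

Before seeing patient $i$, the algorithm holds a candidate $(h_i,\theta_i)\in\mathcal H\times\mathbb R^p$. Let $v_i=\theta_i'X_i$. Call the patient *regular* if $|v_i|\le1/4$. Put $I(v)=\{u:u\in(0,1],\ u+v\in(0,1]\}$, and define

$$k_i(u)=\min\{k\ge1:h_{i,k}\ge u\},\qquad l_i(u)=k_i(u+v_i).$$

Up to rounding, the candidate claims that threshold $l_i(u)$ under treatment has the same cumulative probability as threshold $k_i(u)$ under control. The observed discrepancy is

$$\zeta_i(u)=2T_i\,\xi_{i,l_i(u)}-2(1-T_i)\,\xi_{i,k_i(u)},\qquad |\zeta_i(u)|\le2/\kappa .$$

We turn it into a linear function of $(h,\vartheta)\in\mathbb R^N\times\mathbb R^p$:

$$G_i(h,\vartheta)=\begin{cases}\displaystyle\int_{I(v_i)}\zeta_i(u)\{h_{l_i(u)}-h_{k_i(u)}-\vartheta'X_i\}\,du,& i\text{ regular},\\[2mm] -v_i\,\vartheta'X_i,&\text{otherwise}.\end{cases} \tag{2.2}$$

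When $b=0$, the conditional mean of $\zeta_i(u)$ has the sign of $h^*_{l_i(u)}-h^*_{k_i(u)}-\theta'X_i$, because $F(\cdot\mid X_i)$ is increasing. Thus, for a regular patient, $G_i$ has nonnegative mean at the truth whatever the prognostic effects are, and it nearly vanishes at the candidate. We therefore move the candidate so as to increase $G_i$.

Comparing arms after removing a hypothesized effect goes back to Robins and Tsiatis (1991), and this use of monotonicity to the Isotron of Kalai and Sastry (2009). Our updates combine the online Newton step (Hazan et al., 2007) with restarted mirror descent (Agarwal et al., 2012).

For a differentiable convex $\Phi$, let $D_\Phi(x,y)=\Phi(x)-\Phi(y)-\nabla\Phi(y)'(x-y)$. We use

$$\psi(\delta)=\tfrac12e^2(\log p)\,\|\delta\|_{1+1/\log p}^2 .$$

For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in $\|\cdot\|_r$ (Ball et al., 1994). Since $\|\delta\|_1\le e\|\delta\|_{1+1/\log p}$, it follows that $D_\psi(x,y)\ge\frac12\|x-y\|_1^2$. Finally, put

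$$\Gamma=s\log(pn)+\log^3n,\qquad \varepsilon_n=\sqrt{\Gamma/n}+1/N+b .$$

**Algorithm 1.** Fix $\alpha\in(0,\kappa/12]$. Start with $a=0$ and $\rho=\kappa^{-1/2}$. While $\alpha\rho\ge2\varepsilon_n$, perform the following stage.

1. Take $m=\lceil\Gamma/(\alpha\rho)^2\rceil$ unused patients. Define
$$\Omega=\mathcal H\times[0,\kappa^{-1/2}],\qquad \mathcal B=\{\delta:\|\delta\|\le\rho,\ \|\delta\|_1\le\sqrt{2s}\,\rho\}.$$
Choose any $\omega_1\in\Omega$, and set $\delta_1=0$ and $M_0(h,c)=\|h\|^2/N+2sc^2/\alpha$.

2. For $i=1,\dots,m$, write $\omega_i=(h_i,c_i)$, set $\theta_i=c_ia+\delta_i$, and form $G_i$. For regular $i$ let
$$\mathcal E_i(h,c)=\int_{I(v_i)}\{h_{l_i(u)}-h_{k_i(u)}-c\,a'X_i\}^2du,$$
and otherwise let $\mathcal E_i=0$. Put $M_i=M_{i-1}+\mathcal E_i$, and update
$$\omega_{i+1}=\arg\max_{\omega=(h,c)\in\Omega}\{G_i(h,ca)-\alpha M_i(\omega-\omega_i)\},$$
$$\delta_{i+1}=\arg\max_{\delta\in\mathcal B}\{G_i(0,\delta)-D_\psi(\delta,\delta_i)/(\alpha\rho^2)\}.$$

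3. Average the vectors $\theta_i/\|\theta_i\|$ over $i\le m$, with $0/0=0$. Keep the $s$ entries of largest magnitude and set the others to zero. Replace $a$ by this vector and $\rho$ by $\rho/2$.

The output $\hat a$ is the final value of $a$.

The scale has $N$ free coordinates, and the standard analysis of the Newton step would charge $N\log n$ for learning them. That would give a nonparametric rate. Lemma 1 reduces the charge to $\log^2n\,\log N$.

**Lemma 1.** *Let $Q_1,\dots,Q_m$ be symmetric stochastic $N\times N$ matrices. Let $\mathsf A_i$ denote expectation over a pair $(k,l)$ with law $Q_i(k,l)/N$, and put $J=\lceil\log_2(8m)\rceil$. There are numbers $\sigma_i\ge0$ with $\sum_i\sigma_i\le128J^2\log N$ such that, for every $i$ and every $f\in\mathbb R^N$,*

$$(\mathsf A_i|f_k-f_l|)^2\le\sigma_i\sum_{j\le i}\mathsf A_j(f_k-f_l)^2 .$$

*Proof.* For $q\in\{2^{-1},\dots,2^{-J}\}$, define

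$$L_j=q(I-Q_j),\qquad P_0=I,\qquad P_j=(I-L_j)P_{j-1}.$$

Then $0\preceq L_j\preceq I$, and each $P_j$ is doubly stochastic. Write $P_j(k)$ for row $k$. At time $i$, call $(k,l)$ *$q$-close* if $P_{i-1}(k)$ and $P_{i-1}(l)$ have total variation distance at most $1/2$. Let $\pi_{i,q}$ be the $\mathsf A_i$-probability of not being $q$-close.

*Few pairs fail to be close.* Row $P_i(k)$ is a mixture of the rows of $P_{i-1}$, and the mixing matrix is doubly stochastic. Hence the average Shannon entropy of the rows increases at time $i$ by

$$(1-q)\,\mathsf A_i\mathrm{KL}\{P_{i-1}(k)\,\|\,P_i(k)\}+q\,\mathsf A_i\mathrm{KL}\{P_{i-1}(l)\,\|\,P_i(k)\}.$$

By Pinsker's inequality, the triangle inequality and $1-q\ge q$, this is at least $q\,\mathsf A_i\mathrm{TV}^2\{P_{i-1}(k),P_{i-1}(l)\}\ge q\pi_{i,q}/4$. Entropy lies between $0$ and $\log N$, so

$$\sum_i q\,\pi_{i,q}\le4\log N. \tag{2.3}$$

*Close pairs have close values.* Fix $i$ and $f$, and put $\mathcal D=\sum_{j\le i}\mathsf A_j(f_k-f_l)^2$. Use the inner product $\langle f,g\rangle=N^{-1}f'g$. Let $f^j=P_jf$ and $x=\langle f,f-f^{i-1}\rangle$. Since $L_j\preceq2L_j-L_j^2$, telescoping gives

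$$\sum_{j<i}\langle f^{j-1},L_jf^{j-1}\rangle\le\langle f,f\rangle-\langle f^{i-1},f^{i-1}\rangle\le2x .$$

Also $\sum_{j<i}\langle f,L_jf\rangle\le q\mathcal D/2$. By Cauchy–Schwarz,

$$x=\sum_{j<i}\langle f,L_jf^{j-1}\rangle\le\sqrt{q\mathcal Dx},$$

so $x\le q\mathcal D$. The numbers $t_k=\sum_zP_{i-1}(k,z)(f_z-f_k)^2$ therefore have average $2x\le2q\mathcal D$.

For a $q$-close pair, the entrywise minimum of the two rows has mass at least $1/2$. Integrate $(f_k-f_l)^2\le2(f_k-f_z)^2+2(f_z-f_l)^2$ over $z$ against this minimum. We obtain $(f_k-f_l)^2\le4(t_k+t_l)$. Both marginals under $\mathsf A_i$ are uniform, so

$$\mathsf A_i\big[(f_k-f_l)^2\,1\{q\text{-close}\}\big]\le16q\mathcal D. \tag{2.4}$$

*Combining the scales.* Declare every pair $1$-close, so that (2.4) also holds for $q=1$. For $q=2^{-J}$ every diagonal entry of $P_{i-1}$ is at least $1-mq\ge7/8$, so no pair with $k\ne l$ is $q$-close. Each such pair is therefore $2q$-close but not $q$-close for some $q\in\{2^{-1},\dots,2^{-J}\}$. By (2.4) and Cauchy–Schwarz,

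$$\mathsf A_i|f_k-f_l|\le\sum_q\sqrt{32q\,\pi_{i,q}\,\mathcal D}.$$

Take $\sigma_i=32J\sum_qq\,\pi_{i,q}$ and apply (2.3). ∎

**Remark 1.** Lemma 1 is a sequential relative of the localization bounds for electrical flows in a fixed graph (Schild et al., 2018; Gurel-Gurevich et al., 2026). Here only edges seen by time $i$ may be used, and the sequence may be chosen adaptively. Hsieh et al. (2025) use subproducts of generators for a similar purpose in Cayley graphs. The entropy step follows a standard argument (Benjamini et al., 2015), and the displacement bound is akin to Markov type inequalities (Ball, 1992) and the sequential projection bound of Gao (2015).

The scale $H$ need not be identified. If $\gamma=0$, for instance, it can be perturbed by a function of $H$ with period $|\tau|$. Lemma 2 shows that the direction of $\theta$ is nevertheless stably determined.

**Lemma 2.** *Let $K:(0,1]\to[0,1]$ be nondecreasing, and define*

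$$R(v,\Delta)^2=\int_{I(v)}\{K(u+v)-K(u)-\Delta\}^2du .$$

*For every bounded random pair $(v,\Delta)$ with $|v|\le1/4$, there is a number $\lambda\in[0,2]$ such that $E(\Delta-\lambda v)^2\le49\,ER(v,\Delta)^2$.*

*Proof.* Take two pairs $(v,\Delta)$ and $(\tilde v,\tilde\Delta)$ with $v,\tilde v\in[0,1/4]$. Let $r(u)=K(u+v)-K(u)-\Delta$, and define $\tilde r$ and $\tilde R$ from the second pair. For $0<z<1/2$,

$$\int_z^{z+\tilde v}\{K(u+v)-K(u)\}\,du=\int_z^{z+v}\{K(u+\tilde v)-K(u)\}\,du,$$

as one sees by writing both sides in terms of a primitive of $K$. Hence

$$\tilde v\Delta-v\tilde\Delta=\int_z^{z+v}\tilde r-\int_z^{z+\tilde v}r .$$

Averaging over $z$ gives

$$|\tilde v\Delta-v\tilde\Delta|\le2(|v|\tilde R+|\tilde v|R).$$

This holds for all signs of $v$ and $\tilde v$, because $R(-v,-\Delta)=R(v,\Delta)$.

Now let the two pairs be independent copies, and suppose that $Ev^2>0$. With $\lambda_0=E(v\Delta)/Ev^2$, squaring and taking expectations yields

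$$2\,Ev^2\,E(\Delta-\lambda_0v)^2\le16\,Ev^2\,ER^2 .$$

Thus $E(\Delta-\lambda_0v)^2\le8ER^2$.

For $v\ge0$, the integral of $K(u+v)-K(u)$ over $I(v)$ equals $\int_{1-v}^1K-\int_0^vK$, which lies in $[0,v]$. So, for either sign of $v$, the average of this difference is $\mu(v)v$ for some $\mu(v)\in[0,2]$, and $|\Delta-\mu(v)v|\le2R$. This settles the case $Ev^2=0$.

Otherwise, let $\lambda$ be the point of $[0,2]$ nearest to $\lambda_0$. Then $|\mu(v)-\lambda|\le|\mu(v)-\lambda_0|$, so $|\Delta-\lambda v|\le4R+|\Delta-\lambda_0v|$. The claim follows from $4+\sqrt8<7$. ∎

**Remark 2.** The identity expresses that the quantile–quantile maps of different patients commute, as in the classical theory of simultaneous Abel equations. Torgovitsky (2015) uses compositions of quantile maps for identification in an instrumental variable model. Lemma 2 is quantitative and imposes no continuity or nondegeneracy condition on the law of $v$.

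### 2.4 Tuning and computation

The algorithm uses $s$, $\kappa$, $b$ and one small constant $\alpha=\alpha(\kappa)$. The numbers $\Gamma/(\alpha\rho)^2$ are at least $1$, quadruple between stages, and are at most $n/4$ in the last stage. So at most $2\cdot\frac43\cdot\frac n4<n$ patients are used.

Each integral is a sum of at most $2N$ terms, and each patient requires two convex programs, in $N+1$ and $p$ variables. We use their solutions only through feasibility and the following standard inequality. Suppose that $g$ is linear, that $D_\Phi(x,y)\ge\frac12|x-y|^2$ for a norm with dual $|\cdot|_*$, and that $x^+$ maximizes $g(x)-D_\Phi(x,x^-)$ over a convex set containing $x^*$. Then

$$g(x^*-x^-)\le D_\Phi(x^*,x^-)-D_\Phi(x^*,x^+)+\tfrac12|g|_*^2 . \tag{2.5}$$

Indeed, first-order optimality gives $g(x^*-x^+)\le D_\Phi(x^*,x^-)-D_\Phi(x^*,x^+)-D_\Phi(x^+,x^-)$, while $g(x^+-x^-)\le\frac12|g|_*^2+D_\Phi(x^+,x^-)$.

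An extra error of $1/n$ in (2.5) does not affect the proof below. Approximate solutions therefore suffice, and the running time is polynomial in $n$ and $d$.

## 3 Non-asymptotic properties

### 3.1 The upper bound

**Theorem 1.** *Assume (C1)–(C5). There are constants $\alpha$ and $C$, depending only on $\kappa$, such that with probability at least $1-n^{-2}$ the output of Algorithm 1 satisfies*

$$\ell(\hat a,\theta)\le C\left\{\sqrt{\frac{s\log(pn)+\log^3n}{n}}+\frac1N+b\right\}.$$

*Proof.* We maintain the invariant

$$a\text{ is }s\text{-sparse},\qquad\|a\|\le1,\qquad\ell(a,\theta)\le\rho. \tag{3.1}$$

It holds initially, because (C1) and (C2) give $\|\theta\|\le\kappa^{-1/2}$. We show that a stage preserves it with conditional probability at least $1-n^{-3}$. This suffices, since there are at most $n$ stages and $\rho<2\varepsilon_n/\alpha$ at termination. In the steps below, $C$ does not depend on $\alpha$.

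Condition on the earlier stages and assume (3.1). Define

$$\omega^*=(h^*,\|\theta\|)\in\Omega,\qquad \delta^*=\theta-\|\theta\|a .$$

The vector $\delta^*$ is $2s$-sparse and has norm at most $\rho$, so it belongs to $\mathcal B$. The stopping rule and the choice of $m$ give

$$w^2+b^2\le C\alpha\rho^2,\qquad\Gamma/\alpha\le m\alpha\rho^2. \tag{3.2}$$

Note also that $(a'X_i)^2\le s$.

*Step 1: a pathwise bound.* Let $g_i(h,c)=G_i(h,ca)$ and $\phi_i=\sup_{\omega\ne0}g_i(\omega)^2/M_i(\omega)$. Write $G_i(0,\delta)=z_i'\delta$. Apply (2.5) to both updates and sum over $i$:

$$\begin{aligned}\sum_iG_i(h^*-h_i,\theta-\theta_i)\le{}&\alpha M_0(\omega^*-\omega_1)+\alpha\sum_i\mathcal E_i(\omega^*-\omega_i)+\frac1{4\alpha}\sum_i\phi_i\\&+\frac{\psi(\delta^*)}{\alpha\rho^2}+\frac{\alpha\rho^2}2\sum_i\|z_i\|_\infty^2 .\end{aligned} \tag{3.3}$$

Here $\alpha M_0(\omega^*-\omega_1)\le Cs$ and $\psi(\delta^*)\le e^2s\rho^2\log p$.

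We first bound $\phi_i$ for regular patients. Let $\omega^{(i)}=(f^{(i)},1)$ minimize $M_i(f,1)$ over $f\in\mathbb R^N$, and call the minimum $S_i$. This vector is $M_i$-orthogonal to every $(f,0)$, so

$$\phi_i=\sup_{f\ne0}\frac{g_i(f,0)^2}{M_i(f,0)}+\frac{g_i(\omega^{(i)})^2}{S_i}. \tag{3.4}$$

By Cauchy–Schwarz, $g_i(\omega^{(i)})^2\le C\mathcal E_i(\omega^{(i)})\le C(S_i-S_{i-1})$. Moreover $S_0\ge s$ and $S_m\le M_m(0,1)\le S_0+ms$. The second terms in (3.4) therefore sum to at most $C\log(S_m/S_0)\le C\log(1+m)$.

For the first terms, let $\nu_i(k,l)$ be the length of $\{u\in I(v_i):k_i(u)=k,\ l_i(u)=l\}$, with $\nu_i=0$ for nonregular $i$. Because $h_i\in\mathcal H$, all row and column sums of $\nu_i$ are at most $w$. Set

$$Q_i(k,l)=\frac{\nu_i(k,l)+\nu_i(l,k)}{2w}\quad(k\ne l),$$

and fill the diagonal to make $Q_i$ stochastic. For regular $i$ and $t=1,2$,

$$\mathsf A_i|f_k-f_l|^t=\kappa\int_{I(v_i)}|f_{l_i(u)}-f_{k_i(u)}|^t\,du ,$$

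while for other $i$ the left side is zero. Lemma 1 gives $g_i(f,0)^2\le C\sigma_iM_i(f,0)$. Since $m,N\le n$, we conclude that

$$\sum_{i\text{ regular}}\phi_i\le C\log^3n .$$

For regular patients we also have $\|z_i\|_\infty\le2/\kappa$.

For a nonregular patient, (C2) shows that the summand on the left of (3.3) is $v_i(v_i-\theta'X_i)\ge v_i^2/2$. On the right, $M_i(h,c)\ge2sc^2/\alpha$ gives $\phi_i\le\alpha v_i^2/2$, and $\|z_i\|_\infty\le|v_i|$. As $\alpha\rho^2\le1/12$, this patient contributes at most $v_i^2/4$ to the right side.

Define

$$Z_i=\begin{cases}G_i(h^*-h_i,\theta-\theta_i)-\alpha\,\mathcal E_i(\omega^*-\omega_i),&i\text{ regular},\\ v_i^2/4,&\text{otherwise}.\end{cases}$$

Combining these bounds with (3.2) and (3.3), on every sample path

$$\sum_iZ_i\le C\Gamma/\alpha+Cm\alpha\rho^2\le Cm\alpha\rho^2. \tag{3.5}$$

*Step 2: conditional moments.* For a regular patient, put

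$$r_i(u)=h^*_{l_i(u)}-h^*_{k_i(u)}-\theta'X_i,\qquad \eta_i(u)=h_{i,l_i(u)}-h_{i,k_i(u)}-v_i,\qquad R_i^2=\int_{I(v_i)}r_i^2 .$$

Then $|r_i|\le9/8$. Also $|\eta_i|\le\min(w,1)$, because $0\le h_{i,k_i(u)}-u\le\min(w,1)$. By the definitions,

$$G_i(h^*-h_i,\theta-\theta_i)=\int_{I(v_i)}\zeta_i(r_i-\eta_i),$$

and

$$\mathcal E_i(\omega^*-\omega_i)=\int_{I(v_i)}\{r_i-\eta_i+(\delta^*-\delta_i)'X_i\}^2\le3\big[R_i^2+w^2+\{(\delta^*-\delta_i)'X_i\}^2\big]. \tag{3.6}$$

The indices $k_i(u)$ and $l_i(u)$ are determined by $X_i$ and the past. By randomization and (C5), the mean of $\zeta_i(u)$ given $X_i$ and the past is within $2b$ of

$$F(h^*_{l_i(u)}-\theta'X_i\mid X_i)-F(h^*_{k_i(u)}\mid X_i).$$

By (C2) and (C3), this difference is $r_i(u)$ times a number in $[\kappa,1/\kappa]$. The conditional mean of $\int\zeta_i(r_i-\eta_i)$ is therefore at least

$$\int_{I(v_i)}\{\kappa r_i^2-w|r_i|/\kappa-2b(|r_i|+w)\}\ge\frac\kappa2R_i^2-C(w^2+b^2).$$

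Let $E_{i-1}$ denote expectation given the past only, and set

$$V_i=E_{i-1}\big[R_i^2\,1\{|v_i|\le1/4\}+v_i^2\,1\{|v_i|>1/4\}\big].$$

By (C1), $E_{i-1}\{(\delta^*-\delta_i)'X_i\}^2\le4\rho^2/\kappa$. Using (3.2), (3.6) and $3\alpha\le\kappa/4$, we obtain

$$E_{i-1}Z_i\ge\frac\kappa4V_i-C\alpha\rho^2. \tag{3.7}$$

The $\ell_1$ bounds on $a$ and $\mathcal B$ imply $v_i^2\le Cs$ and $\mathcal E_i(\omega^*-\omega_i)\le Cs$. For regular $i$ this gives $Z_i^2\le C(R_i^2+w^2)+Cs\alpha\,\mathcal E_i(\omega^*-\omega_i)$, and for other $i$ it gives $Z_i^2\le Csv_i^2$. Hence, for some $C_1=C_1(\kappa)$,

$$|Z_i|\le C_1s,\qquad E_{i-1}Z_i^2\le C_1s(V_i+\alpha\rho^2). \tag{3.8}$$

*Step 3: concentration.* Let $t=\kappa/(8C_1s)$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$, together with (3.7) and (3.8), gives

$$E_{i-1}\exp\{t(\kappa V_i/8-C\alpha\rho^2-Z_i)\}\le1 .$$

Apply Markov's inequality to the product over $i$. With probability at least $1-n^{-3}$,

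$$\frac\kappa8\sum_iV_i\le\sum_iZ_i+Cm\alpha\rho^2+\frac{3\log n}t .$$

Since $s\log n\le\Gamma$, (3.2) and (3.5) yield

$$\frac1m\sum_iV_i\le C\alpha\rho^2. \tag{3.9}$$

*Step 4: from residuals to the direction.* Condition on the past. Apply Lemma 2 to the nondecreasing function $K(u)=h^*_{k_i(u)}$ and the pair $(v_i,\theta'X_i)\,1\{|v_i|\le1/4\}$, noting that $R(0,0)=0$. This produces $\lambda_i\in[0,2]$. On the nonregular event, $|\theta'X_i-\lambda_iv_i|\le\frac52|v_i|$. Therefore

$$\kappa\|\theta-\lambda_i\theta_i\|^2\le E_{i-1}(\theta'X_i-\lambda_iv_i)^2\le49V_i .$$

Since $\lambda_i\ge0$, the triangle inequality gives $\ell(\theta_i/\|\theta_i\|,\theta)\le2\|\theta-\lambda_i\theta_i\|$. The loss is convex in its first argument. Keeping the $s$ largest entries at most doubles it, because this gives the best $s$-sparse approximation and $\theta$ is $s$-sparse. By (3.9), the new vector $a^+$ satisfies

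$$\ell(a^+,\theta)^2\le\frac{784}{\kappa m}\sum_iV_i\le C\alpha\rho^2 .$$

Choose $\alpha\le\kappa/12$ so that $C\alpha\le1/4$. The vector $a^+$ is $s$-sparse and has norm at most $1$, so (3.1) holds with $\rho/2$. ∎

**Remark 3.** The proof never estimates a prognostic function, and it does not need $h_i$ to approach $h^*$. It also tolerates an approximately linear shift. If the true shift is within $b_0\le1/8$ of $\theta'x$, the indicator scores satisfy (C5) with $b=b_0/\kappa$.

### 3.2 Continuous and time-to-event responses

Let $W$ be a censoring time, so that we observe $\min(Y,W)$ and $1\{Y\le W\}$. An uncensored response corresponds to $W=\infty$.

**Theorem 2.** *Assume (2.1) and (C1)–(C3). Suppose that $W$ is independent of $(X,Y)$ given $T$, with an unknown distribution, and that $P(W\ge y_+\mid T)\ge\kappa$. There is a polynomial-time, $s$-sparse estimator, using only the data, $s$, $\kappa$ and the window, such that with probability at least $1-1/n$,*

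$$\ell(\hat a,\theta)\le C\sqrt{\frac{s\log(pn)+\log^3n}{n}} .$$

*Proof.* The loss is at most $2\kappa^{-1/2}$, so we may assume that $n$ exceeds a constant depending on $\kappa$. Use $\lfloor n/2\rfloor$ patients as a pilot sample. Sort its uncensored control responses in $(y_-,y_+)$, keep every $\lceil\sqrt n\rceil$th one, and append $y_+$. This gives $N\le\sqrt n/2+1$ thresholds.

Partition $[0,1]$ into intervals with lengths between $16/(\kappa^2\sqrt n)$ and twice that number. By (C3) and the censoring assumption, each interval contains the $H$-values of at least $3\sqrt n$ uncensored pilot controls in expectation. By the Chernoff bound, with probability at least $1-n^{-2}$ every interval contains at least $\lceil\sqrt n\rceil$ of them, and hence contains some $h_k^*$. All gaps are then at most $C/\sqrt n$. Consequently $N\ge\sqrt n/C$, and (C4) holds with $\kappa$ replaced by a smaller constant depending only on $\kappa$.

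We next use Theorem 1 of Bitouzé et al. (1999). For the Kaplan–Meier estimator $\hat F_1$ of a distribution function $F_1$, from $n'$ observations independently censored according to $F_2$, it states that

$$P\{\sqrt{n'}\,\|(1-F_2)(\hat F_1-F_1)\|_\infty>x\}\le2.5\,e^{-2x^2+C_0x}$$

with an absolute constant $C_0$. Apply this within each arm of the pilot sample, treating $W$ as censored by $Y$. Conditions (C2) and (C3) give $P(Y>y_+\mid T)\ge\kappa/8$. So, with probability at least $1-n^{-2}$, the resulting estimates $\hat U_t$ of $U_t(y)=P(W\ge y\mid T=t)$ have error at most $C\sqrt{(\log n)/n}$ on $y\le y_+$.

For the remaining patients, use

$$\xi_k=\frac{1\{Y\le W,\ Y\le y_k\}}{\max\{\hat U_T(Y),\kappa\}}.$$

Given the pilot sample, the conditional mean of $\xi_k$ is

$$E\left[1\{Y\le y_k\}\frac{U_T(Y)}{\max\{\hat U_T(Y),\kappa\}}\,\Big|\,X,T\right].$$

Thus (C5) holds with $b=C\sqrt{(\log n)/n}$. Apply Theorem 1 conditionally on the pilot sample. ∎

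### 3.3 Lower bounds

**Theorem 3.** *Let $2\le s\le d/8$ and $s\log(d/s)\le n/\log n$. There is an absolute constant $c_0>0$ with the following properties.*

*(a) For every estimator based on uncensored responses, some model satisfying (C1)–(C3) has*

$$P\left\{\ell(\hat a,\theta)\ge c_0\sqrt{s\log(d/s)/n}\right\}\ge1/3 .$$

*This holds even when it is known that $H(y)=y$ and that $F(\cdot\mid x)$ is standard normal.*

*(b) For every estimator based on the categories defined by $y_k=k/N$, $1\le k\le N$, some model satisfying (C1)–(C4) has*

$$P\left\{\ell(\hat a,\theta)\ge c_0\left(\sqrt{s\log(d/s)/n}+1/N\right)\right\}\ge1/3 .$$

*Proof.* Take $H(y)=y$, the window $[0,1]$, and independent uniform $\pm1$ biomarkers.

(a) There is a family of $M$ subsets of $\{1,\dots,d\}$ of size $s$, with pairwise symmetric differences at least $s/2$ and $\log M\ge\frac15s\log(d/s)$ (Massart, 2007, Lemma 4.10). We may assume $M\ge8$, since there are eight disjoint subsets. For each subset, let $\theta$ equal $t/\sqrt s$ on it and zero elsewhere, where $t^2=c_1s\log(d/s)/n$.

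These vectors have norm $t$ and mutual distances at least $t/\sqrt2$. The Kullback–Leibler divergences between the sample laws are at most $nt^2/2$, which is at most $(\log M)/6$ for small $c_1$. By Fano's inequality, the loss is at least $t/(2\sqrt2)$ with probability at least $1/2$ under one of the laws.

To enforce (C2), condition the covariate law on $|\theta'X|\le1/8$. By Hoeffding's inequality, the excluded event has probability at most $2\exp\{-1/(128t^2)\}\le1/(100n)$ when $c_1$ is small. The sample law thus changes by at most $1/100$ in total variation. Before conditioning, $E(u'X)^4\le3$ for unit vectors $u$. By Cauchy–Schwarz, the eigenvalues of the conditioned second-moment matrix therefore lie in $[1/2,2]$. The normal density exceeds $1/10$ on $[-1/4,5/4]$, so (C1)–(C3) hold.

(b) Categorizing the response cannot help, so (a) gives the first term. After decreasing $c_0$, it suffices to prove the second term separately. Put $t=1/(16N)$ and

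$$\theta^{(0)}=t(1,0,0,\dots)',\qquad\theta^{(1)}=t(4/5,3/5,0,\dots)'.$$

Pair $\theta^{(0)}$ with the uniform distribution function $F_0$ on $[-1,2]$. Under $\theta^{(1)}$, the shift $\Delta(x)$ equals $t/5$ or $7t/5$. Let $F_1(\cdot\mid x)$ agree with $F_0$ outside $(0,1)$, and inside let it interpolate linearly through

$$F_1(k/N\mid x)=F_0(k/N),\qquad F_1\{k/N-\Delta(x)\mid x\}=F_0(k/N-t),\qquad 1\le k\le N .$$

Its slopes on $[-1/4,5/4]$ lie in $[1/5,2]$, so both models satisfy (C1)–(C4). They give the same distribution to the observed data. The two parameters have norm $t$ and are more than $t/2$ apart. Under one of them, the loss is therefore at least $t/4$ with probability at least $1/2$. ∎

**Remark 4.** In the range of Theorem 3, the upper and lower bounds differ by at most a factor $C(\log n)^{3/2}$. They agree up to a constant when $d\ge\max(n,s^2)$ and $s\log d\ge\log^3n$. In that regime, ignorance of the link, the error law and the prognostic effects does not change the minimax rate for a continuous response.

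The models in part (a) also obey the hierarchy of Ma et al. (2019). When treatment is coded as $\pm1$, their prognostic and predictive coefficients are equal. Imposing the hierarchy therefore cannot improve the rate.

## 4 Biomarker selection and subgroup analysis

### 4.1 Selected biomarkers and the benefiting subgroup

Suppose that $\ell(\hat a,\theta)\le\varepsilon$, as provided by Theorem 1 or 2. Every coordinate with $|\theta_j|>\varepsilon$ is then selected with the correct sign. If $\theta$ has exactly $s$ nonzero entries, all larger than $\varepsilon$ in magnitude, then $\hat a$ has exactly the support of $\theta$. In that case no purely prognostic biomarker is reported.

If larger responses are better, the benefiting subgroup is $\{x:\theta'x>0\}$. Estimate it by $\{x:\hat a'x>0\}$. For a misclassified patient, $|\theta'x|\le|(\theta-\|\theta\|\hat a)'x|$. Hence a new patient $X$ satisfies

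$$E\big[\,|\theta'X|\,1\{X\text{ is misclassified}\}\mid\hat a\,\big]\le\kappa^{-1/2}\varepsilon .$$

### 4.2 Binary responses

Theorem 3(b) uses an unknown error law. For a binary response the obstruction remains when the logistic link is known. Write $\operatorname{expit}(u)=1/(1+e^{-u})$, and let $P_{g,\theta}$ denote the model

$$P(Y=1\mid X,T)=\operatorname{expit}\{g(X)+T\theta'X\},$$

with a fixed, known covariate law on $[-1,1]^p$. Let $\tilde X$ be an independent copy of $X$.

**Theorem 4.** *Suppose that $|g|\le B_0$ and $0<\tau_-\le\theta'x<\tau_+$ on the support of $X$. Put $\theta^0=(\tau_+,0,\dots,0)'$, which has no predictive effects. There is $B<\infty$, depending only on $(B_0,\tau_-,\tau_+)$, such that every test $\varphi\in[0,1]$ based on $n$ patients satisfies*

$$E_{g,\theta}\,\varphi\le\sup_{|g^0|\le B}E_{g^0,\theta^0}\,\varphi+\binom n2P(X=\tilde X).$$

*Proof.* The function $\chi(u)=\operatorname{expit}(u+\tau_+)-\operatorname{expit}(u)$ increases strictly up to $-\tau_+/2$, then decreases strictly, and tends to zero at both ends. The risk difference

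$$\varrho(x)=\operatorname{expit}\{g(x)+\theta'x\}-\operatorname{expit}\{g(x)\}$$

is bounded away from zero and is smaller than $\chi\{g(x)\}$. So $\chi(u)=\varrho(x)$ has two measurable solutions $g_-(x)<g(x)<g_+(x)$, bounded by some $B(B_0,\tau_-,\tau_+)$.

Choose $\pi(x)\in(0,1)$ such that

$$\pi\operatorname{expit}(g_+)+(1-\pi)\operatorname{expit}(g_-)=\operatorname{expit}(g).$$

Adding $\varrho$ to both sides gives

$$\pi\operatorname{expit}(g_++\tau_+)+(1-\pi)\operatorname{expit}(g_-+\tau_+)=\operatorname{expit}(g+\theta'x).$$

Partition $[-1,1]^p$ into small cells, and give the cells independent uniform labels in $[0,1]$. Set $g^0(x)=g_+(x)$ if the label of the cell containing $x$ is at most $\pi(x)$, and $g^0(x)=g_-(x)$ otherwise.

Suppose that the $X_i$ occupy distinct cells. The two identities show that, after averaging over the labels, the responses under $P_{g^0,\theta^0}$ have exactly their conditional law under $P_{g,\theta}$. So the total variation distance between the null mixture and the alternative is at most $\binom n2$ times the probability that $X$ and $\tilde X$ share a cell. Refining the partition completes the proof. ∎

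**Remark 5.** The last term is zero if one biomarker has a continuous distribution. A valid test of "no predictive biomarker" then has no power beyond its level against any of these alternatives, in which all patients benefit but by different amounts. Yet if the latent logistic response were recorded, Theorem 2 would recover the predictive effects under its design condition. Random nuisance functions are used similarly by Robins and Ritov (1997) and Shah and Peters (2020).

## 5 Discussion

When treatment acts as a sparse linear shift on some scale, a continuous or independently censored response carries enough information to find the predictive biomarkers without knowing that scale or modeling prognosis. Coarsening the response costs an error of the order of the category width, and dichotomizing it can make quantitative interactions untestable.

These results are theoretical. We have not optimized the constants or assessed performance at the sample sizes of current trials, and the algorithm requires bounds on $s$ and $\kappa$. We do not know whether the term $\log^3n$ can be removed when $s\log d$ is small. Censoring that depends on the biomarkers is covered by Theorem 1 only to the extent that its law can be estimated well enough for (C5). Confidence intervals for individual predictive effects under (2.1) also remain open.
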